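# WHEN DO BAYES DECISIONS CONVERGE TO A SET MEMBERSHIP ESTIMATE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayes decisions for high powers of a norm approach the set of central estimates of set membership identification. This paper asks whether they settle down when there are several central estimates. For linear nominal families and compact feasible sets the answer is decided by Brown's property (P) of the norm. When it holds, the decisions converge to a limit which is determined by the feasible set alone and depends on it continuously. When it fails, no sequence of continuous coercive losses, fixed in advance, gives convergence to a central estimate for every posterior. For stable rational families with at least two parameters, the property holds in $\ell_1$ only for finite impulse response models, and never holds in $H_\infty$. An example with a standard sieve prior is given in which the decisions oscillate with probability one.

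**Keywords:** Set membership identification, Decision theory, Chebyshev centres, Pólya algorithm, Sieve priors

## 1. INTRODUCTION

In set membership identification (SM) a nominal model is chosen to minimize the worst-case error over all systems compatible with the data (Milanese and Vicino, 1991; Garulli *et al.*, 2000). Such a model is called a central estimate. McVinish *et al.* (2006) gave it a Bayesian interpretation. The feasible set is the support of a posterior distribution, and the Bayes decisions for the losses $\|S-F\|^m$ converge to the central estimate as $m\to\infty$, provided that this estimate is unique.

The norms of robust control, $\ell_1$ and $H_\infty$, are not strictly convex, and their central estimates can fail to be unique on open sets of data. It is then natural to ask whether the Bayes decisions still converge, which estimate they select, and whether the selection remembers the prior. If they do not converge, one may ask whether other losses would do better.

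The closest earlier work concerns the Pólya algorithm, in which a best uniform approximation to a scalar function is sought as a limit of best $L_p$ approximations. On a finite domain, and for a linear family, it converges to the strict approximation of Rice (1962); on an interval it may diverge (Descloux, 1963). Huotari and Li (1994) proved convergence for totally tubular convex subsets of $\ell_\infty^n$ and related tubularity to the property (P) of Brown (1964). Li (1995) showed that in spaces of continuous functions stable convergence is equivalent to the existence of a continuous selection of best approximations. These results do not cover the present problem, where the error is vector valued and the norm is taken inside the integral. The Chebyshev limit of power means in metric spaces is treated by Aveni *et al.* (2024), and uniqueness of means for polytope norms by Talbut *et al.* (2026). For continuity of Chebyshev centres, including positive results for polyhedral norms, see Thomas (2023).

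The objective of this paper is to answer the questions above for linear nominal families and compact feasible sets. Section 3 gives a necessary and sufficient condition on the norm, identifies the limit, and shows that when the condition fails no other continuous coercive losses can restore convergence for all posteriors. Section 4 decides the condition for $\ell_1$, and for $H_\infty$ with rational models. Section 5 shows that divergence occurs in ordinary experiments, including one with the sieve prior of McVinish *et al.* (2006).

## 2. PRELIMINARIES

Consider the system
$$y(t)=G(z)u(t)+e(t),\qquad G(z)=\sum_{j\ge0}g_jz^{-j},$$
with real coefficients and $|e(t)|\le\delta$. Operators are identified with their impulse responses, and FIR stands for finite impulse response. The operators lie in a real Banach space $X$, whose norm measures model error. The nominal models form a finite dimensional subspace $V\subset X$.

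The feasible set consists of the members of a prior class $\mathcal H$ which are compatible with the data. Its closure $K$ is assumed non-empty and compact. The set of *central estimates* is
$$C(K)=\arg\min_{F\in V}R_K(F),\qquad R_K(F)=\max_{S\in K}\|S-F\|.$$

As in McVinish *et al.* (2006), the prior and the noise density are assumed to agree with the SM assumptions, so that the posterior $\mu$ has support $K$. Any probability measure with compact support will be allowed as a posterior. It arises when it is used as the prior and the likelihood is constant on its support.

A *loss* is a continuous function $l:X\times V\to[0,\infty)$ which tends to infinity with $\|F\|$, uniformly for $S$ in compact sets. Given a sequence of losses $l_m$, fixed independently of the prior and the data, put
$$\rho_m(\mu,F)=\int l_m(S,F)\,\mu(dS),\qquad B_m(\mu)=\arg\min_{F\in V}\rho_m(\mu,F).$$
The elements of $B_m(\mu)$ are the Bayes decisions. The sequence is *SM-consistent* if
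$$\sup_{F\in B_m(\mu)}\operatorname{dist}(F,C(K))\to0$$
for every posterior with compact convex support $K$.

The *power losses* $l_m=\|S-F\|^m$ are SM-consistent. Indeed their Bayes decisions have norm at most $2\max_K\|S\|$, and the 1-Lipschitz functions $\rho_m^{1/m}$ converge to $R_K$ pointwise, hence uniformly on bounded subsets of $V$.

For $v\in V$ define the cone
$$D_v=\{x\in X:\ \|x+tv\|\le\|x\|\ \text{ for some }t>0\}.$$
The norm has *property (P) along $V$* if $D_v$ is open for every $v\in V$. This is the property of Brown (1964), written as an openness condition and required only for directions in $V$. By convexity of the norm,
$$x\in D_v,\ s>0\quad\Longrightarrow\quad \|x\|\le\|x-sv\|\ \text{ and }\ x-sv\in D_v. \tag{1}$$

There are two simple situations in which $D_v$ is open.

(i) No function $t\mapsto\|x+tv\|$ is constant on an interval. The inequality defining $D_v$ can then be made strict.

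(ii) The norm is the maximum of finitely many linear functionals. Then $x\in D_v$ exactly when all functionals active at $x$ are non-positive at $v$, and no further functionals are active near $x$.

## 3. THE LIMIT OF THE BAYES DECISIONS

Convergence of compact sets will always refer to the Hausdorff metric.

**Theorem 1.** *Let $V$ be a finite dimensional subspace of a real Banach space. The following are equivalent.*

*(a) The norm has property (P) along $V$.*

*(b) For the power losses and every posterior with compact support $K$, the sets $B_m(\mu)$ converge to a subset of $C(K)$ which depends only on $K$.*

*(c) There is an SM-consistent sequence of losses such that, for every posterior with compact convex support, some choice of Bayes decisions converges.*

*(d) A central estimate can be chosen to depend continuously on the compact convex set $K$.*

Clearly (b) implies (c). Theorem 2 shows that (a) implies (b) and (d). Theorem 5 shows that (c) and (d) both fail when (a) fails.

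### 3.1 The strict central estimate

For $F,F'\in V$ let
$$W_K(F,F')=\sup\{\|S-F\|:\ S\in K,\ \|S-F\|>\|S-F'\|\},$$
with $\sup\emptyset=0$. This is the worst error of $F$ among the feasible systems for which $F'$ does better. Write $F\sim F'$ if $\|S-F\|=\|S-F'\|$ for all $S\in K$.

Call $F$ a *strict central estimate* if
$$W_K(F,F')<W_K(F',F)\quad\text{for every }F'\in V\text{ with }F'\not\sim F,$$
and let $Z(K)$ be the set of these estimates. The definition is modelled on Rice (1962) and on the tightness order of Sheffield and Smart (2012).

If $R_K(F')<R_K(F)$ then $W_K(F,F')=R_K(F)>W_K(F',F)$. Hence $Z(K)\subset C(K)$. Moreover, if $F\in Z(K)$ then
$$Z(K)=\{F':F'\sim F\}=\{F':\ \|S-F'\|\le\|S-F\|\ \text{for all }S\in K\}. \tag{2}$$
The first equality holds because two inequivalent strict estimates would give contradictory inequalities. The second holds because $W_K(F',F)=0$ on the last set. Thus $Z(K)$ is compact and convex, and its members have the same error at every feasible system. It is a single point if it meets $K$.

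### 3.2 Convergence

**Theorem 2.** *Assume property (P) along $V$, and let $K$ be compact. Then $Z(K)$ is non-empty, and for the power losses $B_m(\mu)\to Z(K)$ for every posterior $\mu$ with support $K$. If compact sets $K_n$ converge to $K$, then $Z(K_n)\to Z(K)$.*

The proof rests on the fact that a model which is not strict can be improved in a way that survives perturbation.

**Lemma 3.** *Assume property (P) along $V$, and let $F\in V\setminus Z(K)$. There are $w\in V$, $S^*\in K$, $\epsilon>0$ and $0<a<b$ such that, for every $F'\in V$ with $\|F'-F\|<\epsilon$,*
$$\|S-F'-w\|\le\max(\|S-F'\|,a)\quad\text{if }\operatorname{dist}(S,K)<\epsilon, \tag{3}$$
$$\|S-F'-w\|\le a\ \text{ and }\ \|S-F'\|\ge b\quad\text{if }\|S-S^*\|<\epsilon. \tag{4}$$

**PROOF.** Choose $F+v\not\sim F$ with
$$r:=W_K(F,F+v)\ge W_K(F+v,F).$$
Then $r>0$. If $S\in K$ and $\|S-F\|\ge r$, then $\|S-F-v\|\le\|S-F\|$, since otherwise $W_K(F+v,F)>r$. Hence every point of the compact set $(K-F)\setminus D_{-v}$ has norm less than $r$. There is therefore $a_1\in(0,r)$ such that the open set
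$$O=D_{-v}\cup\{x:\|x\|<a_1\}$$
contains $K-F$. It also contains the $3\epsilon$-neighbourhood of $K-F$ for some $\epsilon>0$.

By the definition of $r$ there is $S^*\in K$ with
$$\|S^*-F\|>\max(a_1,\|S^*-F-v\|).$$
Put $w=tv$, with $0<t\le1$ and $\|w\|<\epsilon$. By convexity $\|S^*-F-w\|<\|S^*-F\|$. Choose $a<b$ strictly between $\max(a_1,\|S^*-F-w\|)$ and $\|S^*-F\|$.

In the situation of (3), the point $x=S-F'-w$ lies in $O$. Either $\|x\|<a$, or $x\in D_{-v}$ and then $\|x\|\le\|x+w\|$ by (1). This proves (3). Reducing $\epsilon$, with $w$ fixed, gives (4).

**PROOF OF THEOREM 2.** Suppose that $F_m\in B_m(\mu)$ converge along a subsequence to $F\notin Z(K)$. For large $m$ in the subsequence, (3) and (4) give
$$\rho_m(\mu,F_m+w)-\rho_m(\mu,F_m)\le a^m-b^m\,\mu\{S:\|S-S^*\|<\epsilon\}.$$
As $S^*$ is in the support of $\mu$, the right side is eventually negative, which is impossible. The Bayes decisions are bounded. Hence $Z(K)$ is non-empty and contains all their limit points.

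Similarly, suppose that $F_n\in Z(K_n)$ converge along a subsequence to $F\notin Z(K)$. For large $n$,
$$W_{K_n}(F_n+w,F_n)\le a<b\le W_{K_n}(F_n,F_n+w),$$
contradicting $F_n\in Z(K_n)$. These estimates are also bounded, being central.

It remains to show that all of $Z(K)$ is reached. Let $F\in Z(K)$ be the limit of $F_m$, or of $F_n$, along a subsequence. Let $F+v\in Z(K)$ and $0<t<1$. Since $Z(K)$ is convex, $F+tv\sim F+v$, and so the compact set $K-F-tv$ lies in the open set $D_{-v}$. By (1),
$$\|S-F'-tv\|\le\|S-F'\|$$
for all $F'$ close to $F$ and all $S$ close to $K$. Therefore $F_m+tv\in B_m(\mu)$ eventually. By (2), likewise $F_n+tv\in Z(K_n)$ eventually. Letting $t\uparrow1$ shows that $F+v$ is approximated along the subsequence. Every subsequence has a further subsequence of this kind, and both convergence statements follow.

Selecting the point of $Z(K)$ with least Euclidean norm, in any fixed coordinates on $V$, gives the continuous choice in Theorem 1(d).

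*Remark 4.* For the $\ell_1$ norm and FIR models of length $d$, convergence of the Bayes decisions holds for every bounded feasible set. The map
$$g\mapsto\Big(g_0,\dots,g_{d-1},\sum_{j\ge d}|g_j|\Big)$$
preserves the distance to each nominal model. It sends bounded sets to relatively compact subsets of $\mathbb R^{d+1}$ with the $\ell_1$ norm, where (P) holds by (ii).

### 3.3 Non-convergence

**Theorem 5.** *Assume that property (P) fails along $V$. There is a compact convex set $K$ such that:*

*(a) no choice of central estimates on compact convex sets is continuous at $K$;*

*(b) for every SM-consistent sequence of losses there is a posterior with support $K$ for which no choice of Bayes decisions converges.*

The passage from geometry to posteriors uses Baire's theorem. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense.

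**Lemma 6.** *Let the losses be SM-consistent. Let $\mathcal P$ be a set of probability measures on a compact set $K$, closed in total variation, and let $O\subset V$ be open. Assume that the measures in $\mathcal P$ whose support $K'$ is convex and satisfies $C(K')\subset O$ are dense in $\mathcal P$. Then, for a residual set of $\mu\in\mathcal P$, $B_m(\mu)\subset O$ for infinitely many $m$.*

**PROOF.** Fix $m$. By coercivity, the Bayes decisions of all measures on $K$ lie in one compact ball. On that ball $\rho_m(\mu,\cdot)$ depends continuously on $\mu$ in the supremum norm. Hence $U_m=\{\mu\in\mathcal P:B_m(\mu)\subset O\}$ is open. By SM-consistency, $\bigcup_{m\ge M}U_m$ contains the assumed dense set for every $M$. Intersect over $M$.

**PROOF OF THEOREM 5.** Take $v\in V$ and a point $x_0\in D_v$ which is not interior to $D_v$. No $t>0$ gives $\|x_0+tv\|<\|x_0\|$, so $\|x_0+tv\|$ is constant on some interval $[0,t_0]$. By (1), the point $x=x_0+t_0v/2$ is not interior to $D_v$ either. After rescaling $x$ and $v$,
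$$\|x+tv\|=1\quad\text{for }|t|\le1. \tag{5}$$

For a non-empty set $A$ of unit vectors define the compact, convex, symmetric set
$$N(A)=\{h\in V:\ \|y\pm h\|\le1\ \text{for all }y\in A\}.$$
Let $\Sigma_\epsilon$ be the set of unit vectors within $\epsilon$ of $x$. The sets $N(\Sigma_\epsilon)$ increase as $\epsilon$ decreases, so
$$V_0=\bigcup_{\epsilon,s>0}sN(\Sigma_\epsilon)$$
is a subspace. If $v\in V_0$, then some $\Sigma_\epsilon$ lies in the cone $D_v$, and $x$ is an interior point of $D_v$. Hence $v\notin V_0$, and there is a linear functional $\phi$ on $V$ with $\phi(v)=1$ and $\phi=0$ on $V_0$.

Put $\epsilon_k=2^{-k}$. The set $N(\Sigma_{\epsilon_{k+1}})$ is the intersection of the compact sets $N(\{y\})$, $y\in\Sigma_{\epsilon_{k+1}}$, and $\phi$ vanishes on it. There is therefore a finite set $A_k\subset\Sigma_{\epsilon_{k+1}}$ with $|\phi|<1/8$ on $N(A_k)$.

Let $t_k=0$ for even $k$ and $t_k=1/2$ for odd $k$. Define
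$$P_k=\{t_kv\pm(1-\epsilon_k)y:\ y\in A_k\},\qquad K_k=\operatorname{conv}(P_1\cup\dots\cup P_k).$$
For $i<k$ and $y\in A_i$, equation (5) gives
$$\|(t_i-t_k)v\pm(1-\epsilon_i)y\|\le1-\epsilon_i+\epsilon_{i+1}\le1-\epsilon_k.$$
Thus $R_{K_k}(t_kv)=1-\epsilon_k$. Any $F\in C(K_k)$ is then within $1-\epsilon_k$ of each point of $P_k$, which means that $(F-t_kv)/(1-\epsilon_k)\in N(A_k)$. Consequently
$$|\phi(F)-t_k|<1/8\quad\text{for all }F\in C(K_k). \tag{6}$$

The set $\bigcup P_k$ is relatively compact, so its closed convex hull $K$ is compact by Mazur's theorem. Since $K_k\to K$, (6) proves (a).

For (b), let $\mathcal P$ consist of the probability measures concentrated on $\bigcup K_k$. Any such measure is a total variation limit of measures with support exactly $K_k$: condition it on $K_k$ and mix in a small multiple of a measure with that support. By (6), Lemma 6 applies to both $\{\phi<1/5\}$ and $\{\phi>3/10\}$.

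The measures with support $K$ are also residual in $\mathcal P$, because for each set in a countable base of $K$ the measures giving it positive mass form a dense open set. Any $\mu$ in the intersection of these three residual sets proves (b).

## 4. THE NORMS OF ROBUST CONTROL

The $H_2$ norm is strictly convex and has property (P) by (i). For the $H_\infty$ norm, $X$ is taken to be the closure of the real FIR operators.

**Theorem 7.** *Let $V\ne\{0\}$.*

*(a) In $\ell_1$, property (P) holds along $V$ if and only if either $V$ consists of FIR operators, or $V$ is spanned by a single $v$ with $\sum_j\epsilon_jv_j\ne0$ for all signs $\epsilon_j=\pm1$.*

*(b) In $H_\infty$, with $V$ consisting of stable rational transfer functions, property (P) holds if and only if no non-zero element of $V$ vanishes on the unit circle. In particular it fails whenever $\dim V\ge2$.*

**PROOF.** (a) If $v$ is FIR, membership of $D_v$ depends on finitely many coordinates, and $D_v$ is open by (ii).

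Call $v$ *balanced* if $\sum\epsilon_jv_j=0$ for some signs. For all but countably many $t$, the derivative of $\|x+tv\|$ is a signed sum of the $v_j$. Hence (i) applies if $v$ is not balanced.

Suppose that $v$ is balanced and not FIR. Replacing $\epsilon$ by $-\epsilon$ if necessary, assume that $\epsilon_jv_j<0$ infinitely often. Put $x_j=\epsilon_j|v_j|$. Then $\|x+tv\|=\|x\|$ for $|t|\le1$, so $x\in D_v$. Reverse the sign of one coordinate $x_j$ with $\epsilon_jv_j<0$. The resulting $y$ satisfies
$$\|y-x\|=2|v_j|,\qquad \|y+tv\|=\|y\|+2t|v_j|\quad(|t|\le1).$$
Thus $y\notin D_v$, and $y$ can be taken arbitrarily close to $x$. So $D_v$ is not open.

Finally, suppose that $\dim V\ge2$ and that some $v'\in V$ is not FIR. Choose $w\in V$ independent of $v'$, taking $w$ to be FIR if $V$ has a non-zero FIR element. Choose signs with $\sum\epsilon_jw_j=\|w\|$. Then
$$v=v'-\|w\|^{-1}\Big(\sum\epsilon_jv'_j\Big)w$$
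is balanced and not FIR.

(b) If $v$ has no zero on the circle, then $\|x+tv\|^2-t^2\min|v|^2$ is convex in $t$, and (i) applies.

Suppose that $v\neq0$ has a zero, and scale it so that $\|v\|\le1/2$. For a real even Lipschitz function $\psi(\omega)=\sum_{j\ge0}a_j\cos j\omega$ put
$$E(\psi)=\exp\Big(-\sum_j a_jz^{-j}\Big).$$
This operator has a real $\ell_1$ impulse response and modulus $e^{-\psi}$ on the circle.

Take $\psi=2|v|$ and $\psi_k=\max(\psi-1/k,0)$. Then $\psi_k\to\psi$ uniformly, and the derivatives converge in $L_2$. By the Cauchy–Schwarz inequality the cosine coefficients converge in $\ell_1$. Hence $y_k=E(\psi_k)$ converges to $x=E(\psi)$.

Now $\|x\|=1$ and $|x\pm v|\le e^{-2|v|}+|v|\le1$, so $x\in D_v\cap D_{-v}$. On the other hand, $y_k$ attains its norm, which is 1, at a frequency where $v\ne0$. At that frequency
$$|y_k+tv|^2=1+2t\operatorname{Re}(\bar y_kv)+t^2|v|^2,$$
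so $y_k$ lies outside $D_v$ or outside $D_{-v}$. One of these two sets is therefore not open.

For the last assertion, $v(1)=0$ is a single real linear condition on $V$. This completes the proof.

For the one-parameter family $\xi/(1-az^{-1})$ with $0<|a|<1$, property (P) holds in $\ell_1$ exactly when $|a|<1/2$. Below this threshold the first coefficient outweighs all the others. At or above it, choosing the signs greedily balances the series.

In the positive cases of Theorem 7 other than FIR models in $\ell_1$, situation (i) applies and central estimates are unique. Among the cases of that theorem, FIR models in $\ell_1$ are therefore the only one in which central estimates can be non-unique and yet the Bayes decisions converge for every posterior.

## 5. EXAMPLES

### 5.1 A strict central estimate

Let $X=V$ be the FIR operators of length two with the $\ell_1$ norm. In the coordinates $s=g_0+g_1$ and $d=g_0-g_1$ the norm is $\max(|s|,|d|)$. Let $K$ be the triangle with vertices $(-2,0)$, $(2,0)$ and $(2,1)$. The central estimates are $F_t=(0,t)$ for $-1\le t\le2$.

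If $F_{2/7}$ does strictly worse than some $F_t$ at a point of $K$, then $|d-2/7|>|s|$ at that point. The constraints $0\le d\le(s+2)/4$ then give $|d-2/7|\le2/7$. Thus $W_K(F_{2/7},F_t)\le2/7$. The point $(0,0)$ for $t>2/7$, and the point $(2/7,4/7)$ for $t<2/7$, show that $W_K(F_t,F_{2/7})>2/7$.

Hence the Bayes decisions for the power losses converge to $(0,2/7)$ for every posterior with support $K$. This differs from the coordinatewise midrange $(0,1/2)$, which is also the midpoint of $C(K)$.

### 5.2 Finite dimensional feasible sets in $H_\infty$

The feasible set of Theorem 5 was constructed for the purpose. In $H_\infty$ the same failure occurs for ordinary polytopes. Write $S(\omega)$ for the frequency response and $\dot S(\omega)$ for its derivative.

**Theorem 8.** *Let $X=V$ be the FIR operators of length $n\ge4$ with the $H_\infty$ norm. Let $K$ be a polytope with non-empty interior, symmetric about $c$. Assume that the maximum of $|S(\omega)-c(\omega)|$, over vertices $S$ and $\omega\in[0,\pi]$, is attained only by two vertices $c\pm x$ at one frequency $\omega^*\in(0,\pi)$. Assume also that $|x(\omega)|^2$ has non-zero second derivative at $\omega^*$.*

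*Then $c$ has a neighbourhood $U$ in which $C(K)$ coincides with an affine space of dimension $n-3$. For every SM-consistent sequence of losses there is an $L_1$-residual set of posterior densities, all with support $K$, for which every point of $C(K)\cap U$ is a limit point of the Bayes decisions.*

**PROOF.** Take $c=0$ and put $r=\|x\|$. By symmetry the minimum of $R_K$ is $r$. Two facts will be used.

First, for $0<\omega<\pi$ the map $S\mapsto(S(\omega),\dot S(\omega))$ is onto $\mathbb C^2$, by Hermite interpolation at $e^{\pm i\omega}$. It has a right inverse which is continuous in $\omega$.

Second, there is an interval $I$ around $\omega^*$ such that, for all $y$ close to $\pm x$, the function $|y|^2$ is strictly concave on $I$ and attains its maximum there. Any critical point in $I$ is then a global maximum.

If $F$ is central then $|x\pm F|\le r$ at all frequencies. This forces
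$$F(\omega^*)=0,\qquad\operatorname{Re}\big(\overline{x(\omega^*)}\,\dot F(\omega^*)\big)=0, \tag{7}$$
which are three independent real conditions. Conversely, a small $F$ satisfying (7) has $\|x\pm F\|=r$ by the second fact, and the other vertices remain within distance $r$ of it. This proves the first assertion.

Choose $U$ inside the interior of $K$, and small enough for the second fact to apply near $\pm x-F$ whenever $F\in U$. Fix $F\in C(K)\cap U$. For $0<s<1$ put
$$K_s=\{S\in K:\ \|S-F\|\le sr\}.$$
The claim is that $C(K_s)=\{F\}$.

For $\omega$ near $\omega^*$, the first fact gives $y_\pm$ close to $\pm x-F$ whose value and derivative at $\omega$ equal those of $\pm x-F$ at $\omega^*$. Then $y_\pm(\omega)=\pm x(\omega^*)$, and $\|y_\pm\|=r$ by the second fact. The points $F+s(\pm x-F)$ are interior to $K$. Hence $F+sy_\pm\in K_s$ when $\omega$ is close enough to $\omega^*$.

If $F+h$ is central for $K_s$, it follows that $|\pm sx(\omega^*)-h(\omega)|\le sr$ for both signs, so $h(\omega)=0$. This holds on an interval of frequencies. Thus $h=0$, proving the claim.

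As $s\uparrow1$ the convex bodies $K_s$ exhaust $K$ up to a Lebesgue null set. The densities supported exactly on some $K_s$ are therefore dense among all densities on $K$. Apply Lemma 6 to every set in a countable base of $V$ which meets $C(K)\cap U$, and intersect the resulting residual sets. Having support $K$ is a residual condition, as in Theorem 5. This completes the proof.

For an instance, let $\mathcal H$ be all FIR operators of length four. Apply the input $1,0,1,1$ from rest and record four outputs. Whatever the data, $K$ is a translate of
$$\delta\,\{(e_0,\ e_1,\ e_2-e_0,\ e_3-e_1-e_0):\ |e_i|\le1\}.$$
Taking $\delta=1$, all vertices of this set other than $\pm x=\pm(1,1,-2,-3)$ have $\ell_1$ norm at most 5. With $\gamma=\cos\omega$,
$$|x(\omega)|^2=25+28\gamma-20\gamma^2-24\gamma^3 .$$
On $[-1,1]$ this has a unique non-degenerate maximum, greater than 25, at $\gamma=(\sqrt{151}-5)/18$. Theorem 8 applies, and it continues to apply under small perturbations of the input.

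### 5.3 Oscillation under a sieve prior

Divergence also occurs for a prior proposed for practical use. In the example of McVinish *et al.* (2006) the order $\kappa\ge1$ has probabilities proportional to $\exp(-0.25k(\log k)^{1.1})$. Given $\kappa$, the coefficients are independent $N(0,\sigma_j^2)$ for $j\le\kappa$ and zero beyond, with $\sigma_j=10j^{-1.5}$ for $j\ge1$. Any $\sigma_0>0$ may be used here. To agree with an SM assumption, condition this prior on
$$\mathcal H=\{g:\ |g_j|\le2^{-j}\ \text{for all }j\}.$$

Take $u(0)=-1$ and $u(1)=1$, with earlier inputs zero, and record the single output $y=g_0-g_1+e$. The noise is uniform on $[-\delta,\delta]$ with $\delta=0.02$. The nominal models have poles at $\pm1/2$:
$$F(z;\xi)=\frac{\xi_0+\xi_1z^{-1}}{1-z^{-2}/4}.$$

**Theorem 9.** *In this setting use the $\ell_1$ norm and the power losses. Suppose that $0<|y|\le\delta$, which has probability one when the true system has $g_0=g_1$. The central estimates form the segment $\xi_0+\xi_1=y$, $\xi_0\xi_1\ge0$, and their worst-case error is $r=3/2+\delta+|y|/3$. Put*
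$$m_k=\lceil\tfrac32\,r\,k\,2^k\log2\rceil.$$
*The Bayes decisions for $m=m_k$ converge to $(4y/5,\,y/5)$ along even $k$, and to $(y/2,\,y/2)$ along odd $k$.*

**PROOF.** By symmetry take $y>0$. The set $K$ is given by $|g_0-g_1-y|\le\delta$ and $|g_j|\le2^{-j}$ for $j\ge1$. Since $|a|+|b|=\max(|a+b|,|a-b|)$,
$$R_K=\max\big(1+\delta+|\xi_0+\xi_1-y|,\ \delta+|\xi_0-\xi_1-y|\big)+\tfrac13(|\xi_0|+|\xi_1|)+\tfrac12.$$
This gives the stated central estimates and the value of $r$.

Under the posterior, $(g_0,g_1)$ is independent of $(\kappa,g_2,g_3,\dots)$. Given $\kappa$, the variables $2^jg_j$ for $2\le j\le\kappa$ are independent. Their densities on $[-1,1]$ are even and at least $1/4$. Conditioning on $\mathcal H$ costs a factor of order $2^{-j}/\sigma_j$ for the $j$th coefficient, so
$$\Lambda_j:=\log\frac{\mu(\kappa=j-1)}{\mu(\kappa=j)}\sim j\log2. \tag{8}$$

Let $k\to\infty$ through values of one parity. Let $\xi^{(k)}$ be any sequence converging to a point $\xi$ of the open central segment. The aim is to find the sign of the derivative of $\rho_{m_k}$ at $\xi^{(k)}$ in the direction $(1,-1)$.

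The impulse response of $F(z;\xi^{(k)})$ is $f_j=\theta_j2^{-j}>0$, where $\theta_j\to\xi_0$ for even $j$ and $\theta_j\to2\xi_1$ for odd $j$. Put
$$N=\|g-f\|,\qquad p=m_k-1,\qquad L=k\log2,$$
so that $p2^{-k}/r=(3/2+o(1))L$. Let $Q$ be the probability measure proportional to $N^p\,d\mu$.

On $K$ one has $N\le r+o(1)$. Every neighbourhood of a point of $K$ farthest from $F(z;\xi)$ has positive posterior mass. Hence for each $\eta>0$ there is $c_\eta>0$ with
$$Q(N<r-\eta)\le e^{-c_\eta p} \tag{9}$$
for large $k$. Two elementary bounds will be used.

- A move within $K$ which raises $N$ by $\Delta$ multiplies $N^p$ by at least $\exp((1-o(1))p\Delta/r)$.
- A move which starts from $N\ge r-\eta$ and lowers $N$ by $\Delta\le\eta$ divides $N^p$ by at most $\exp(p\Delta/(r-2\eta))$.

*Step 1: the order concentrates at $k$.* Let $2\le j\le k$. Append to a system of order $j-1$ a coefficient $g_j\le-0.9\cdot2^{-j}$. Such values have conditional probability at least $1/40$, and they raise $N$ by at least $0.9\cdot2^{-k}$. By (8), uniformly in $j$,
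$$\frac{Q(\kappa=j)}{Q(\kappa=j-1)}\ge\tfrac1{40}\exp\big((1.35-o(1))L-\Lambda_j\big)\ge e^{L/4}.$$
Thus $Q(\kappa<k)\to0$.

For $l>k$, deleting $g_{k+1},\dots,g_l$ lowers $N$ by at most $\min\{2^{-k},(l-k)2^{-k-1}\}$. For small fixed $\eta$ and large $k$, therefore,
$$Q(\kappa=l,\ N\ge r-\eta)\le\exp\sum_{j=k+1}^{l}\Big(\frac{p2^{-k-1}}{r-2\eta}-\Lambda_j\Big)\le e^{-0.24(l-k)L}.$$
Summing over $l$ and using (9) gives
$$Q(\kappa>k)\le e^{-L/5}. \tag{10}$$

*Step 2: the probabilities $q_j=Q(g_j>f_j)$.* For $j\ge2$, reversing the sign of $g_j$ preserves $\mu$. On $\{g_j>f_j\}$ it raises $N$ by exactly $2f_j$. Hence, uniformly for $2\le j\le k$,
$$q_j\le\exp\big(-(3-o(1))\,2^{k-j}\theta_jL\big). \tag{11}$$

Let $j\in\{k-1,k\}$. Moving $g_j$ from $[-f_j,f_j]$ to $[-2^{-j},-2^{-j-1}]$ raises $N$ by at least $2^{-j-2}$. The second interval has conditional probability at least $1/8$. It follows that $Q(\kappa\ge j,\ |g_j|\le f_j)\to0$. Together with Step 1, (9) and (11), this gives
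$$Q(g_j<-f_j,\ N\ge r-\eta)\to1.$$
Reverse the sign of $g_j$ on this event. As $\eta$ is arbitrary,
$$q_j\ge\exp\big(-(3+o(1))\,2^{k-j}\theta_jL\big),\qquad j\in\{k-1,k\}. \tag{12}$$

*Step 3: the derivative.* The direction $(1,-1)$ has impulse response $v_j=2^{-j}$ for even $j$ and $v_j=-2^{1-j}$ for odd $j$. In particular $\sum v_j=0$. Almost surely $g_j\ne f_j$ for every $j$, and then the derivative of $N$ is $-2\sum_jv_j\mathbf 1\{g_j>f_j\}$. The derivative of $\rho_{m_k}$ is therefore a negative multiple of
$$T=2^k\sum_{j\ge0}v_jq_j.$$

The terms $j=0,1$ contribute $2^k(q_0-q_1)$. If exactly one of $g_0>f_0$ and $g_1>f_1$ holds, then
$$|g_0-f_0|+|g_1-f_1|=|g_0-g_1-f_0+f_1|\le3\delta+o(1),$$
and so $N<1$. By (9), this contribution is $o(e^{-L/5})$. By (10), the terms $j>k$ contribute at most $2e^{-L/5}$ in absolute value.

By (11) and (12), the terms $2\le j\le k$ with the parity of $k$ have total size $\exp(-(3\theta_k+o(1))L)$. Those of the other parity have the opposite sign and total size $\exp(-(6\theta_{k-1}+o(1))L)$. Since $3\theta_k\le6\delta+o(1)<1/5$, the sign of $T$ is decided by the smaller of these two exponents whenever their limits differ. This gives the following.

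- For even $k$, the derivative is eventually negative if $\xi_0<4\xi_1$, and positive if $\xi_0>4\xi_1$.
- For odd $k$, it is eventually negative if $\xi_0<\xi_1$, and positive if $\xi_0>\xi_1$.

*Step 4: conclusion.* Let $\xi^*$ be the claimed limit for the parity considered. Suppose that Bayes decisions $\hat\xi^{(k)}$ converge along a subsequence to $\xi^\circ\ne\xi^*$. By SM-consistency, $\xi^\circ$ lies on the central segment. Put $h=(\xi^*-\xi^\circ)/2$. The points $\hat\xi^{(k)}+h$ converge to a point of the open segment strictly between $\xi^\circ$ and $\xi^*$.

By Step 3, the derivative of $\rho_{m_k}$ at these points in the direction $h$ is eventually negative. This is impossible for a convex function minimized at $\hat\xi^{(k)}$. This completes the proof.

Each time $m$ roughly doubles, the loss brings one more coefficient of the sieve into play. The Bayes decision responds to the parity of the last one.

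## 6. CONCLUSION

For linear nominal families and compact feasible sets, the uniqueness assumption linking Bayes decisions to set membership can be removed exactly when the norm has property (P) along the family. The limit is then the strict central estimate, which forgets the prior and the noise density and depends continuously on the feasible set. This covers FIR models in $\ell_1$. For every other stable rational family with at least two parameters in $\ell_1$, and for every such family in $H_\infty$, no fixed sequence of continuous coercive losses converges to a central estimate for all posteriors.

Some questions remain. The densities in Theorem 8 are generic in the sense of Baire, and it is not determined here whether the power losses converge in $H_\infty$ for smooth positive densities on a polytope. Rates of convergence, efficient computation of the strict central estimate, and nonlinearly parametrized nominal models also require further study.
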